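# Drift estimation for a diffusion with hidden variables: contiguity of the likelihood and adaptive posterior contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric Bayesian procedures for the drift of a scalar periodic diffusion were designed for angles in molecules. Such an angle is one coordinate of a large system and is generally not Markov, so the existing theory does not cover it. We show that much of this theory carries over. Suppose that the continuously observed angle is a smooth function, with unit gradient and connected level sets, of an elliptic diffusion with bounded drift on a compact manifold. Then, as the observation time grows, the law of the *whole likelihood function* of the scalar model is mutually contiguous with its law under a scalar diffusion with the averaged drift. This holds even when the laws of the paths separate completely. Reversibility and separation of time scales are not needed. Hence any property of a likelihood-based procedure that holds with probability tending to one in the scalar model also holds with hidden variables. Adaptive contraction of the empirical Bayes posterior is an example. Fixed nominal coverage levels need not carry over. The proof rests on a Ray–Knight theorem that holds up to contiguity for these non-Markov processes.

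### Summary

Let $Z$ have generator $\frac12\Delta+F$ on a compact Riemannian manifold, with $F$ a bounded measurable vector field. We observe only an angle $X_t=\xi(Z_t)$, $t\le T$, where $\xi$ is smooth, has connected level sets, and satisfies $|\nabla\xi|=1$. To these data we fit a scalar diffusion with periodic drift. Its likelihood function carries the same information as $S_T=(X_T,L_T)$, where $L_T$ is the local time on the circle. Let $\theta_0(x)$ be the stationary conditional mean of the drift of $X$ given $X=x$. We prove that the laws of $S_T$ under the true system and under the diffusion with drift $\theta_0$ are mutually contiguous, uniformly over bounded sets of fields $F$. To do so we cut the path into blocks, derive a stochastic equation in the *space* variable for the local time of each block, and add these equations.

## 1 Introduction

Papaspiliopoulos, Pokern, Roberts and Stuart (2012) modelled an angle in a molecule by

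$$dX_t=\theta(X_t)\,dt+dW_t, \tag{1}$$

with $\theta$ one-periodic, and put a Gaussian prior on $\theta$. The frequentist behaviour of such procedures is now well understood. Pokern, Stuart and van Zanten (2013) proved consistency, and van Waaij and van Zanten (2016) obtained optimal and adaptive rates. Nickl and Ray (2020) obtained rates in the supremum norm. Our starting point is van Waaij (2019), who showed that choosing the scale and the smoothness of the prior by maximum marginal likelihood gives the rate $T^{-\beta/(1+2\beta)}$ for every Sobolev smoothness $\beta>0$.

All these results assume that the data solve (1). In the motivating application they do not, because the force on the angle depends on the rest of the molecule. The tests and changes of measure in the proofs are then unavailable. There is also a practical concern: a tuning rule that assumes white noise might mistake the hidden forces for structure in the drift. The question of what a posterior does under this kind of misspecification also arises in current work on free energy landscapes (Briand and Grubmüller, 2026).

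Two lines of work bear on the problem. The first replaces $X$ by a scalar diffusion with averaged coefficients. This *effective diffusion* reproduces the marginal distributions of $X$ at single times (Gyöngy, 1986). It approximates the dynamics when the hidden variables relax quickly (Legoll and Lelièvre, 2010; Legoll, Lelièvre and Olla, 2017). The second studies particular procedures under misspecification; see McKeague (1984) for parametric diffusion models and Kleijn and van der Vaart (2006) for posteriors from independent observations. The asymptotic equivalence theorem of Dalalyan and Reiß (2006) also transfers results between models, but it concerns correctly specified diffusions.

We prove a statement about all likelihood-based procedures at once. Over a long time, a path of $X$ can typically be told apart from a path of the effective diffusion with probability tending to one. For the systems described in the Summary, the likelihood functions computed from the two paths cannot. We know of no earlier result of this type.

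The proof uses the description of Brownian local time on the circle by Bessel bridges (Pitman and Yor, 1982; Pitman, 1996) and the representation of a density by a drift (Föllmer, 1985). Adding such drifts over independent summands is the idea in Lehec's (2013) proof of the Shannon–Stam inequality. We apply it to the local times of successive blocks of one path, with space in the role of time. The drifts of $n$ blocks add up to the drift expected for the effective diffusion, plus a fluctuation of order $\sqrt n$. The noise in the local time has the same order, so this fluctuation can be removed at a bounded cost in likelihood.

## 2 The hidden-variable model and the effective diffusion

Write $\mathbb T=\mathbb R/\mathbb Z$. Let $\mathcal M$ be a smooth compact Riemannian manifold without boundary. Let $\xi:\mathcal M\to\mathbb T$ be smooth, with connected level sets and $|\nabla\xi|=1$. Let $Z$ be the diffusion with generator $\frac12\Delta+F$, where $F$ is a measurable vector field with $|F|\le K$. We write $P_y$ for its law when it starts at $y\in\mathcal Y=\xi^{-1}(0)$. The observation $X^T=(X_t:t\le T)$ is the continuous real-valued lift of $\xi(Z)$, with $X_0=0$. Thus

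$$dX_t=b(Z_t)\,dt+dW_t,\qquad b=\tfrac12\Delta\xi+F\cdot\nabla\xi .$$

The basic example is the first coordinate of $dZ=F(Z)\,dt+dW$ on a flat torus of any dimension. The case $\mathcal M=\mathbb T$ gives (1) with a bounded drift.

The condition $|\nabla\xi|=1$ is a choice of clock. If $\nabla\xi$ merely does not vanish, run $Z$ in the clock $\langle X\rangle$, which is observed. The new generator has the same form for the metric multiplied by $|\nabla\xi|^2$, and in that metric $\xi$ has unit gradient.

The process $Z$ is ergodic, with a unique invariant law $\mu$. Define

$$\theta_0(x)=E_\mu[\,b(Z)\mid \xi(Z)=x\,],\qquad \bar b=\int b\,d\mu .$$

Stationarity gives $E_\mu[(\frac12f''+\theta_0f')(\xi(Z))]=0$ for smooth periodic $f$. So $\xi(Z)$ has a stationary density $\rho$ with $\frac12\rho'=\theta_0\rho-\bar b$. Solving this equation gives

$$\rho(x)\propto\int_x^{x+1}\exp\Big(-2\int_x^u\theta_0\Big)\,du .$$

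Therefore $\rho$, $1/\rho$ and $\rho'$ are bounded in terms of $\sup|b|$.

Let $Q^\theta$ be the law of (1) started at $0$. The effective diffusion $Q^{\theta_0}$ has the same $\rho$ and $\bar b$ as the system. The drift

$$\mathring\theta_0=\rho'/(2\rho)$$

has mean zero and also has invariant density $\rho$. It is the *mean force*, that is, minus the derivative of the free energy $-\frac12\log\rho$. It equals $\theta_0$ when $\bar b=0$, for instance when $F$ is a gradient.

The likelihood of model (1) is

$$p^\theta(X^T)=\exp\Big(\int_0^T\theta(X_t)\,dX_t-\frac12\int_0^T\theta(X_t)^2dt\Big).$$

Let $L_T$ be the continuous density of the occupation measure of $X^T$ on $\mathbb T$. For smooth $\theta$, Itô's formula gives

$$\log p^\theta(X^T)=\int_0^{X_T}\theta(x)\,dx-\frac12\int_0^1(\theta'+\theta^2)(x)L_T(x)\,dx .$$

Hence the likelihood function determines, and is determined by,

$$S_T=(X_T,L_T).$$

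For $\theta\in L^2(\mathbb T)$ this follows by approximation. Null sets cause no ambiguity, since all our laws of $X^T$ are equivalent to Wiener measure. On drifts with mean zero the likelihood depends only on $\mathring S_T=(X_T \bmod 1,L_T)$.

We call a statistic *likelihood-based* if it is a measurable function of $S_T$. This covers posteriors, marginal likelihoods and their maximisers, Bayes factors and penalised likelihood estimators. It also covers kernel and projection estimators built from integrals $\int_0^T f(X_t)\,dX_t$ and $\int_0^T f(X_t)\,dt$ with periodic $f$.

**Theorem 1.** *Fix $\mathcal M$, $\xi$ and $K$ as above. For every $\varepsilon>0$ there are $\delta>0$ and $T_0$ such that the following hold for all $|F|\le K$, $y\in\mathcal Y$, $T\ge T_0$ and measurable sets $A$.*

1. *If one of $P_y(S_T\in A)$ and $Q^{\theta_0}(S_T\in A)$ is at most $\delta$, then the other is at most $\varepsilon$.*
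2. *The same is true of $P_y(\mathring S_T\in A)$ and $Q^{\mathring\theta_0}(\mathring S_T\in A)$.*

*In particular, both pairs of laws are mutually contiguous as $T\to\infty$.*

We now apply this to empirical Bayes. Let $(\phi_k)$ be the Fourier basis of the zero-mean functions. Let $\Pi_{\alpha,s}$ be the law of $s\sum_{k\le T}k^{-\alpha-1/2}\zeta_k\phi_k$, with independent standard normal $\zeta_k$. Fix a small $\delta_0>0$. Let $(\hat\alpha,\hat s)$ be a maximiser, selected as a function of $\mathring S_T$, of $\int p^\theta(X^T)\,d\Pi_{\alpha,s}(\theta)$ over

$$\tfrac12+\delta_0\le\alpha\le\sqrt{\log T},\qquad T^{-1/(4+4\alpha)}\le s\le T^\alpha .$$

**Corollary 2.** *In the setting of Theorem 1 the following hold.*

1. *Real likelihood-based statistics tend to zero in probability, or are bounded in probability, under $P_y$ if and only if the same is true under $Q^{\theta_0}$.*
2. *Suppose that $\sum_kk^{2\beta}\langle\mathring\theta_0,\phi_k\rangle^2<\infty$ for some $\beta>0$. Then for some constant $M$,*
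$$\Pi_{\hat\alpha,\hat s}\big(\|\theta-\mathring\theta_0\|_2\le MT^{-\beta/(1+2\beta)}\mid X^T\big)\to1\quad\text{in }P_y\text{-probability}.$$
3. *Suppose that likelihood-based sets $C_T$ satisfy $\inf_{\theta\in\Theta}Q^\theta(\theta\in C_T)\to1$. Then $P_y(\theta_0\in C_T)\to1$, uniformly over $y$ and over fields $|F|\le K$ with $\theta_0\in\Theta$.*
4. *A likelihood-based test whose level under $Q^{\theta_0}$ tends to zero has power tending to zero against $P_y$.*

*Proof.* Parts 1, 3 and 4 are immediate from Theorem 1(1). Case 3 of the main theorem of van Waaij (2019) is the convergence in part 2 under $Q^{\mathring\theta_0}$. The posterior mass is a function of $\mathring S_T$, so Theorem 1(2) applies. ∎

The other contraction theorems for model (1) cited in the introduction transfer in the same way. The next example shows that $S_T$ cannot be replaced by the path, and that contiguity cannot be replaced by closeness in total variation.

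**Example.** On $\mathbb T^2$ let $dX=a\sqrt2\cos(2\pi Y)\,dt+dW$, where $Y$ is an independent Brownian motion and $a\neq0$. Then $\mu$ is uniform and $\theta_0=0$. The average of the squared unit increments of $X$ tends to

$$1+a^2\int_0^1\!\!\int_0^1e^{-2\pi^2|t-u|}\,dt\,du>1,$$

so the path laws separate completely. Also, $X_T/\sqrt T$ tends in law to $N(0,1+a^2/\pi^2)$, whereas it is standard normal under $Q^0$. So the usual 95% interval $X_T/T\pm1.96/\sqrt T$ for a constant drift has limiting coverage strictly between $0$ and $0.95$.

## 3 The proof of Theorem 1

The positive constants $c$ and $C$ depend only on $\mathcal M$, $\xi$, $K$ and, in moment bounds, the order of the moment. In all limits, $F$ and $y$ may vary with $n$ or $T$. Contiguity in this sense is equivalent to the uniform statement of the theorem.

Let $P^\circ$ be the law of the system with $F$ replaced by $F-b\nabla\xi$. Under $P^\circ$, $X$ is a Brownian motion. The density of $P$ relative to $P^\circ$ up to time $t$ is

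$$\Lambda_t=\exp\Big(\int_0^tb(Z)\,dX-\frac12\int_0^tb(Z)^2\Big),\qquad E^\circ\Lambda_t^2\le e^{Ct},\quad E^\circ\Lambda_t^{-1}\le e^{Ct}. \tag{2}$$

We cut the path at the times $\tau_i=\inf\{t:L_t(0)>i\}$, $i\ge0$, and put

$$Y_i=Z_{\tau_i}\in\mathcal Y,\qquad w_i=X_{\tau_i}-X_{\tau_{i-1}}\in\mathbb Z,\qquad \ell_i=L_{\tau_i}-L_{\tau_{i-1}}.$$

Each $\ell_i$ is a function on $[0,1]$ with $\ell_i(0)=\ell_i(1)=1$. By the strong Markov property, the law of $(w_i,\ell_i,Y_i)$ given the past depends only on $Y_{i-1}$. Let $\nu$ be the normalised volume on $\mathcal Y$, and let $\mathsf W$ be the law of $(w_1,\ell_1)$ for Brownian motion. The following lemma is proved in Section 6.

**Lemma 3.**

- (a) *From any starting point in $\mathcal M$, $P(L_t(0)\le1)\le Ce^{-ct}$. Under $P_y$, the variables $\tau_1$ and $w_1$ have bounded moments of every order.*
- (b) *For $i\in\{0,1\}$, $P_y(w_1=i,\ \tau_1\ge1,\ Y_1\in A)\ge c\,\nu(A)^2$. The chain $(Y_n)$ has an invariant law $\gamma$, and $\|P_y(Y_n\in\cdot)-\gamma\|_{TV}\le Ce^{-cn}$.*
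- (c) *Under $P_y$, the triple $(w_1,\ell_1,Y_1)$ has a density $k_y$ relative to $\mathsf W\otimes\nu$, and $\log k_y$ has bounded moments of every order.*
- (d) *$E_\gamma\ell_1=g:=\rho/\rho(0)$ and $E_\gamma w_1=\bar w:=\bar b/\rho(0)$.*

We use one consequence repeatedly. Let $\eta_i$ be a fixed function of $(Y_{i-1},w_i,\ell_i,Y_i)$ and an independent randomisation, with values in a separable Hilbert space. Suppose that $E_\gamma\eta_1=0$ and $\sup_yE_y\|\eta_1\|^4\le C$. By (b), the function $\varphi(y)=\sum_{i\ge1}E_y\eta_i$ is bounded. The variables $D_i=\eta_i+\varphi(Y_i)-\varphi(Y_{i-1})$ are martingale differences with bounded conditional fourth moments, and

$$\Big\|\sum_{i\le n}\eta_i-\sum_{i\le n}D_i\Big\|\le C,\qquad E_y\Big\|\sum_{i\le n}\eta_i\Big\|^2\le Cn. \tag{3}$$

Let $\zeta$ be standard normal and $\mathbb B$ an independent standard Brownian bridge. Define

$$R_n=\text{the law of }\Big(\lfloor n\bar w+\sqrt n\,\zeta\rfloor,\ \big(\sqrt{ng}+\mathbb B\big)^2\Big).$$

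This law depends on the system only through $\rho$ and $\bar b$. The main step, proved in Section 4, is the following substitute for the Ray–Knight theorem.

**Theorem 4.** *The law $\mu_n(y;\cdot)$ of $(S_{\tau_n},Y_n)$ under $P_y$ is mutually contiguous with $R_n\otimes\gamma$.*

To pass from $\tau_n$ to a fixed time we cannot simply condition on $\tau_n=T$, since contiguity gives no control on rare events. We therefore split the path in two and let the random duration of each half absorb the constraint for the other.

For $s=(w,\ell)$ write $|s|=\int_0^1\ell$ for the duration. We first note that

$$\sup_tR_j(t\le|s|\le t+1)\le C/\sqrt j. \tag{4}$$

Indeed, write $\mathbb B=\zeta'\sqrt2\sin(\pi x)/\pi+\mathbb B'$, with $\zeta'$ standard normal and independent of $\mathbb B'$. As long as $|\zeta'|+\|\mathbb B'\|_2\le c\sqrt j$, the derivative of $|s|$ with respect to $\zeta'$ is at least a constant times $\sqrt j$. The remaining event has exponentially small probability.

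Let $f_j(y;\cdot)\in[0,\infty]$ be the likelihood ratio of $\mu_j(y;\cdot)$ to $R_j\otimes\gamma$. By Theorem 4,

$$e(M):=\limsup_{j\to\infty}\ \sup_{F,y}\ \big(\mu_j(y;\cdot)+R_j\otimes\gamma\big)\big(|\log f_j(y;\cdot)|>M\big)\longrightarrow0\quad\text{as }M\to\infty.$$

Put $n=\lfloor\rho(0)T/2\rfloor$, and define $j$ by $\tau_{n+j}\le T<\tau_{n+j+1}$. By (3), $E_y(\tau_i-i/\rho(0))^2\le Ci$, so $(j-n)/\sqrt T$ is bounded in probability. In particular $j\ge n/2$ with probability tending to one. On this event set

$$s_1=S_{\tau_n},\quad y_1=Y_n,\quad s_2=S_{\tau_{n+j}}-S_{\tau_n},\quad y_2=Y_{n+j},\quad r=T-|s_1|-|s_2|.$$

Let $\omega$ be the final piece of $X$, of duration $r$, shifted to start at zero. Then

$$S_T=s_1+s_2+S_r(\omega). \tag{5}$$

Let $P^r_y$ be the law of $X^r$ and $\mathbb W^r$ the Wiener measure on $[0,r]$. On the set $\{j\ge n/2,\ r\ge0,\ L_r(\omega)(0)<1\}$, with counting measure in $j$, the law of $(j,s_1,y_1,s_2,y_2,\omega)$ is

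$$\bar P=\mu_n(y;ds_1,dy_1)\,\mu_j(y_1;ds_2,dy_2)\,P^r_{y_2}(d\omega).$$

On the same set define the measure

$$\Gamma=e^{-r-|j-n|/\sqrt T}\,R_n(ds_1)\,\gamma(dy_1)\,R_j(ds_2)\,\gamma(dy_2)\,\mathbb W^r(d\omega).$$

Consider the four quantities

$$H_0=r+\frac{|j-n|}{\sqrt T},\qquad H_1=|\log f_n(y;s_1,y_1)|,$$

$$H_2=|\log f_j(y_1;s_2,y_2)|,\qquad H_3=\Big|\log\frac{dP^r_{y_2}}{d\mathbb W^r}(\omega)\Big|.$$

Where all four are at most $M$, the measures $\bar P$ and $\Gamma$ agree up to a factor $e^{4M}$. They are therefore mutually contiguous once each $H_i$ is asymptotically tight under both. By (2) and Jensen's inequality,

$$(P^r_{y_2}+\mathbb W^r)(H_3>M)\le4e^{Cr-M}. \tag{6}$$

*Tightness under $\Gamma$.* By (4), integrating $e^{-r}1\{r\ge t\}$ over either $s_1$ or $s_2$ gives at most $Ce^{-t}/\sqrt T$. Also, $\sum_je^{-|j-n|/\sqrt T}\le C\sqrt T$. Hence $\Gamma$ has bounded mass and $\Gamma(H_0>2t)\le Ce^{-t}$. Together with (6) this handles $H_3$. Integrating over $\omega$ and then $s_2$ gives $\limsup\Gamma(H_1>M)\le Ce(M)$. Integrating over $\omega$ and then $s_1$ gives the same bound for $H_2$.

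*Tightness under $\bar P$.* If $r>t$, then $L_T(0)-L_{T-t}(0)\le1$. So Lemma 3(a) shows that $r$, and hence $H_0$, is tight. Theorem 4 handles $H_1$.

By Lemma 3(b), each block has duration at least one with conditional probability at least $c$. The expected number of times $\tau_i$ in $[T-t,T]$ is thus at most $C(1+t)$. By (6),

$$\bar P(r\le t,\ H_3>M)\le C(1+t)e^{Ct-M}.$$

Finally, on $\{H_1\le M\}$ we bound $\mu_n(y;\cdot)$ by $e^MR_n\otimes\gamma$, and integrate over $s_1$ using (4). For $t\ge1$ this gives

$$\bar P(H_0\le t,\ H_1\le M,\ H_2>M')\le e^M\frac{Ct}{\sqrt T}\sum_{|j-n|\le t\sqrt T}\ \sup_{y_1}\mu_j(y_1;H_2>M').$$

The upper limit of the right side is at most $Ce^Mt^2e(M')$. Choosing first $t$ and $M$, and then $M'$, shows that $H_2$ is tight.

It follows that the law of $S_T$ is mutually contiguous with the image of $\Gamma$ under (5). This image depends only on $T$, $\rho$ and $\bar b$. The same argument applies to the system with $\mathcal M=\mathbb T$ and drift $\theta_0$, which has the same $\rho$ and $\bar b$. This proves part 1.

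Reducing $X_T$ modulo one removes the integer components of $s_1$ and $s_2$. The resulting image of $\Gamma$ depends only on $T$ and $\rho$, which proves part 2. ∎

## 4 The asymptotic behaviour of the local time

In this section we prove Theorem 4. We need the following equation in the space variable, which is derived in Section 5.

**Proposition 5.** *After enlarging the probability space, there are random functions $a_i\in L^2[0,1]$ with the following properties.*

- *Each $a_i$ is a fixed function of $(Y_{i-1},w_i,\ell_i,Y_i)$ and an independent randomisation.*
- *Under $P_y$, the norms $\|a_1\|_2$ and $\|\ell_1\|_\infty$ have bounded moments of every order.*
- *For each $n$ there is a filtration $(\mathcal F_x)_{x\le1}$ such that $X_{\tau_n}$ and $Y_n$ are $\mathcal F_0$-measurable, $\ell_i$ and $a_i$ are progressively measurable for $i\le n$, and*
$$d\ell_i(x)=dm_i(x)+\frac{1-\ell_i(x)}{1-x}\,dx+a_i(x)\,dx,\qquad 0\le x<1. \tag{7}$$
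*Here the $m_i$ are orthogonal continuous martingales with $d\langle m_i\rangle=4\ell_i\,dx$.*

*Proof of Theorem 4.* Write $L=\sum_{i\le n}\ell_i$, $\bar L=L-ng$ and $\bar a_i=a_i-E_\gamma a_1$. We may write $\sum_i dm_i=2\sqrt L\,dB$ for a Brownian motion $B$ of the filtration, adding independent noise where $L=0$.

**The size of the fluctuations.** Taking $E_\gamma$ in (7) gives $g'=(1-g)/(1-x)+E_\gamma a_1$ almost everywhere. So the terms of order $n$ cancel when we add the equations:

$$d\bar L=dV-\frac{\bar L}{1-x}\,dx,\qquad dV=2\sqrt L\,dB+\sum_{i\le n}\bar a_i\,dx.$$

The solution is $\bar L(x)=(1-x)\int_0^x(1-u)^{-1}dV(u)$. Integration by parts gives $\|\bar L\|_\infty\le2\|V\|_\infty$. By (3) and Doob's inequality, $E\|V\|_\infty^2\le Cn$.

By the Burkholder–Davis–Gundy inequality, the stochastic integral part of $\bar L(x)$ has fourth moment at most $C(1-x)^2E\|L\|_\infty^2\le Cn^2(1-x)^2$. By Cauchy–Schwarz, the other part is bounded by $\sqrt{1-x}\,\|\sum\bar a_i\|_2$. Hence

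$$\|\bar L\|_\infty=O_P(\sqrt n),\qquad \big\|\bar L^2/(1-x)\big\|_2=O_P(n). \tag{8}$$

**The square root.** Let $G=\sqrt L-\sqrt{ng}$. Then $G(0)=0$, $\bar L=2\sqrt{ng}\,G+G^2$ and $G^2\le\bar L^2/(ng)$. While $L>0$, Itô's formula gives

$$dG=dB-\frac G{1-x}\,dx+v\,dx, \tag{9}$$

where

$$v=\frac1{2\sqrt L}\Big[\sum_{i\le n}\bar a_i-\frac{g'}{2g}\bar L+\Big(\frac{g'}{2g}+\frac1{1-x}\Big)G^2-1\Big].$$

We set $v=0$ from the first $x$ at which $L(x)\le ng(x)/2$. By (8), with probability tending to one there is no such $x$. By (3) and (8),

$$\Big\|v-\frac1{\sqrt n}\sum_{i\le n}\eta_i\Big\|_2\to0\ \text{ in probability},\qquad \eta_i=\frac1{2\sqrt g}\Big(\bar a_i-\frac{g'}{2g}(\ell_i-g)\Big). \tag{10}$$

**The tails of the drift.** Let $D_i$ be the martingale differences in (3) for these $\eta_i$. Since $E_\gamma\|D_1\|_2^2\le C$, we can divide $[0,1]$ into a fixed number $J$ of intervals $I$, each with $E_\gamma\|D_11_I\|_2^2\le1/10$. We claim that, for each of them and every $t>0$,

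$$\limsup_nP\Big(\int_Iv^2\ge t\Big)\le2e^{-2t}. \tag{11}$$

We use the following form of Theorem 3.4 of Pinelis (1994). Let $d_i$ be martingale differences in a Hilbert space. Suppose that $\|d_i\|\le h$ and that their conditional second moments sum to at most $\sigma^2$. Then

$$P\Big(\Big\|\sum_id_i\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sigma^2+2hu/3}\Big).$$

Take for $d_i$ the conditionally centred version of $n^{-1/2}D_i1_I1\{\|D_i\|_2\le n^{1/3}\}$, so that $h=2n^{-1/6}$. By the fourth moment bound, truncating and centring change the sum by $o_P(1)$.

The conditional second moments sum to at most $n^{-1}\sum_iE_{Y_{i-1}}\|D_11_I\|_2^2$. By (3) this is at most $1/10+o_P(1)$. We may therefore stop the sum before this quantity exceeds $1/5$, changing it only with probability tending to zero. Pinelis's inequality and (10) now give (11).

**Removing the drift.** The following lemma turns (11) into contiguity in both directions.

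**Lemma 6.** *For each $n$, let $B$ be a Brownian motion and $v$ a progressively measurable process in a filtration $(\mathcal F_x)_{x\le1}$, and let $H$ be $\mathcal F_0$-measurable. Suppose that (11) holds on each of $J$ consecutive intervals $I_1,\dots,I_J$ covering $[0,1]$. The intervals may depend on $n$, but $J$ may not. Then the law of $(H,B+\int_0^\cdot v)$ is mutually contiguous with the product of the law of $H$ and Wiener measure.*

*Proof.* Fix $t>0$ and put $t_j=2^jt$. Let $\tilde v$ be $v$ switched off at the first $x$ for which $\int_{I_j\cap[0,x]}v^2=t_j$ for some $j$. Let $A_j$ be the event that the switch is caused by the interval $I_j$. Define

$$\frac{d\tilde P}{dP}=\exp\Big(-\int_0^1\tilde v\,dB-\frac12\int_0^1\tilde v^2\Big).$$

By Girsanov's theorem, $(H,B+\int_0^\cdot\tilde v)$ has the stated product law under $\tilde P$. The measures $P$ and $\tilde P$ are mutually contiguous, since the density of each relative to the other has second moment at most $e^{t_1+\dots+t_J}$.

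Apply Cauchy–Schwarz to the density at the right end of $I_j$. This gives

$$\limsup_n\tilde P(A_j)\le e^{(t_1+\dots+t_j)/2}\sqrt2\,e^{-t_j}=\sqrt2\,e^{-t}.$$

So under both measures, the upper limit of the probability that $\tilde v\ne v$ is at most $2Je^{-t}$. Since $t$ is arbitrary, the lemma follows. ∎

The linear equation (9) expresses $G$ as a fixed function of $B+\int_0^\cdot v$. This function maps Wiener measure to the law of $\mathbb B$. Take $H=(X_{\tau_n},Y_n)$. Then the law of $(H,L)$ is mutually contiguous with the product of the law of $H$ and the law of $(\sqrt{ng}+\mathbb B)^2$.

**The winding number.** It remains to compare the law of $H$ with the product of the law of $\lfloor n\bar w+\sqrt n\zeta\rfloor$ and $\gamma$. We use a Bernoulli part decomposition, as in McDonald (1979).

For any set $A$, one of $A$ and $A^c$ has $\nu$-measure at least $1/2$. By Lemma 3(b), the measures $P_y(w_1=0,Y_1\in\cdot)$ and $P_y(w_1=1,Y_1\in\cdot)$ therefore have a common part of mass at least $c/4$. We can thus generate the sequence $(w_i,Y_i)$ so that each $w_i$ is, with probability $c/2$, a fair coin toss independent of everything else. For integers $k$ it follows that

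$$\big\|\mathrm{Law}(X_{\tau_n}+k,Y_n)-\mathrm{Law}(X_{\tau_n},Y_n)\big\|_{TV}\le C|k|/\sqrt n. \tag{12}$$

Apply (3) to $w_i-\bar w$, and pass to a subsequence along which the corresponding $E_\gamma D_1^2$ tends to some $\sigma^2$. The martingale central limit theorem shows that $\chi_n=(X_{\tau_n}-n\bar w)/\sqrt n$ tends in law to $\sigma\zeta$. By (12), $\sigma>0$. Dropping the last $\lfloor\log n\rfloor$ blocks and using Lemma 3(b) gives

$$\sup_A\big|E[f(\chi_n);Y_n\in A]-Ef(\sigma\zeta)\,\gamma(A)\big|\to0, \tag{13}$$

uniformly over $f$ with a given bound and Lipschitz constant.

Add to $X_{\tau_n}$ an independent copy of $\lfloor\epsilon\sqrt n\zeta\rfloor$. By (12), this changes the law of $H$ by at most $C\epsilon+o(1)$. Afterwards, $\sqrt n$ times the probability of $\{k\}\times A$ equals $E[f(\chi_n);Y_n\in A]+o(1)$, where $f$ is a translate of the $N(0,\epsilon^2)$ density. By (13) and tightness, the new law is within $o(1)$ in total variation of

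$$\mathrm{Law}\big(\lfloor n\bar w+\sqrt{n(\sigma^2+\epsilon^2)}\,\zeta\rfloor\big)\otimes\gamma .$$

Letting $\epsilon\to0$ shows that the law of $H$ is within $o(1)$ of this law with $\epsilon=0$. Since $N(0,\sigma^2)$ and $N(0,1)$ are equivalent, the required contiguity follows. This proves Theorem 4. ∎

## 5 The proof of Proposition 5

**A Brownian block.** We recall the structure of $\mathsf W$; see Pitman and Yor (1982), Pitman (1996) and Revuz and Yor (1999, Chapters XI and XII). The excursions of Brownian motion away from $\mathbb Z$ form a Poisson process. Up to time $\tau_1$ they split into three independent groups.

- *Excursions that reach a neighbouring integer.* The numbers $N_+$ and $N_-$ of upward and downward ones are independent Poisson variables with mean $1/2$. Each has as its local time the squared norm of a standard two-dimensional Brownian bridge on $[0,1]$.
- *The other upward excursions.* Their maximal height $h_+$ has distribution function $e^{1/2-1/(2h)}$ on $(0,1]$. Given $h_+$, their total local time is the squared norm of a four-dimensional Brownian bridge on $[0,h_+]$ from a unit vector to $0$.
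- *The other downward excursions.* They give the mirror image of this, on an interval $[1-h_-,1]$.

Put $\kappa=(N_+,N_-,h_+,h_-)$. Then $\mathsf W$ is the law of $(N_+-N_-,|\psi|^2)$, where, given $\kappa$, the vector $\psi$ consists of three independent Brownian bridges:

| bridge | dimension | interval | from | to |
|---|---|---|---|---|
| $\psi_0$ | $2(N_++N_-)$ | $[0,1]$ | $0$ | $0$ |
| $\psi_+$ | $4$ | $[0,h_+]$ | $e_1$ | $0$ |
| $\psi_-$ | $4$ | $[1-h_-,1]$ | $0$ | $e_1$ |

Each bridge is zero outside its interval. Let $\mathsf G$ be the law of $(\kappa,\psi)$.

A bridge $\psi_*$ of dimension $d_*$ on $[s,t]$ satisfies $d\psi_*=dB_*+(t-x)^{-1}(\psi_*(t)-\psi_*)\,dx$, where the Brownian motion $B_*$ generates the same filtration. By Itô's formula,

$$d|\psi_*|^2=2\psi_*\cdot dB_*+\Big(\frac{|\psi_*(t)|^2-|\psi_*|^2}{t-x}+d_*-q_*\Big)dx,\qquad q_*(x)=\frac{|\psi_*(t)-\psi_*(x)|^2}{t-x}.$$

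Set $q_*=0$ outside $[s,t)$, and collect the three Brownian motions in a vector $B^\psi$. Adding the three equations gives, for $\ell=|\psi|^2$,

$$d\ell=2\psi\cdot dB^\psi+\frac{1-\ell}{1-x}\,dx+a^\circ dx,\qquad |a^\circ|\le\frac1{h_-}+\sum_*(d_*+2q_*). \tag{14}$$

For the bound we used $|\psi_+|^2/(1-x)\le q_+$, and $1/(1-x)\le1/h_-$ for $x<1-h_-$.

Given $\kappa$, the vector $\psi_*(t)-\psi_*(x)$ is normal. Its mean has norm at most $(t-x)/(t-s)$, and its covariance is at most $(t-x)$ times the identity. So $q_*(x)$ is stochastically smaller than $2/(t-s)+2\chi^2_{d_*}$. The variables $1/h_\pm$ have exponential tails and $N_\pm$ are Poisson. Together with the Gaussian tail of the supremum of a bridge, this gives, uniformly in $x$,

$$\mathsf G(|a^\circ(x)|>u)+\mathsf G(\|\ell\|_\infty>u)\le Ce^{-cu}. \tag{15}$$

**A block of the system.** Under $P_y$, draw $(\kappa,\psi)$ from its conditional $\mathsf G$-law given $(N_+-N_-,|\psi|^2)=(w_1,\ell_1)$. By Lemma 3(c), the triple $(\kappa,\psi,Y_1)$ then has density $k_y$ relative to $\mathsf G\otimes\nu$. For any event $A$ determined by $(\kappa,\psi)$,

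$$P_y(A)\le P_y(\log k_y>cu/2)+e^{cu/2}\,\mathsf G(A).$$

By (15), $\|\ell_1\|_\infty$ and $a^\circ(x)$ have bounded moments of every order under $P_y$. By Jensen's inequality, so does $\|a^\circ\|_2$.

Let $\mathcal G_x$ be generated by $\kappa$, $Y_1$ and the restriction of $\psi$ to $[0,x]$. Let $k(x)$ be the conditional expectation of $k_y$ given $\mathcal G_x$ under $\mathsf G\otimes\nu$. Conditionally on $\mathcal G_0$ this is a Brownian filtration. So $k(\cdot)$ is a continuous martingale, and under $P_y$ it does not reach zero.

By martingale representation and Girsanov's theorem, there is a progressively measurable process $U$ with the following properties. Under $P_y$, the components of $\tilde B=B^\psi-\int_0^\cdot U$ are independent Brownian motions on their respective intervals, and

$$\log k_y=\log k(0)+\int_0^1U\cdot d\tilde B+\frac12\mathcal E,\qquad \mathcal E=\int_0^1|U|^2 .$$

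We take a version of $U$ that is jointly measurable in $y$. Rearranging gives

$$\frac14\mathcal E=\log k_y+\log\frac1{k(0)}+2\Big(-\frac12\int_0^1U\cdot d\tilde B-\frac18\mathcal E\Big).$$

Under $P_y$, both $1/k(0)$ and the exponential of the last bracket have expectation at most one. So the last two terms have exponential upper tails. By Lemma 3(c), $\mathcal E$ has bounded moments of every order.

Now (14) becomes (7), with

$$dm_1=2\psi\cdot d\tilde B,\qquad a_1=a^\circ+2\psi\cdot U .$$

The moment bounds for $a_1$ follow from $\|\psi\cdot U\|_2^2\le\|\ell_1\|_\infty\,\mathcal E$.

**Many blocks.** Make this construction for every block, with independent randomisations. Let $\mathcal F_x$ be generated by $Y_0,\dots,Y_n$, by $\kappa_1,\dots,\kappa_n$, and by the restrictions of $\psi_1,\dots,\psi_n$ to $[0,x]$.

The joint density relative to $(\mathsf G\otimes\nu)^{\otimes n}$ is $\prod_ik_{Y_{i-1}}(w_i,\ell_i,Y_i)$. Given $\mathcal F_0$, the $\psi_i$ are therefore independent, and the law of $\psi_i$ depends only on $(Y_{i-1},\kappa_i,Y_i)$. Hence the $m_i$ are orthogonal martingales in $(\mathcal F_x)$. Each $w_i$ is a function of $\kappa_i$, so $X_{\tau_n}$ is $\mathcal F_0$-measurable. ∎

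## 6 Upper and lower bounds for a single block

We prove Lemma 3. By (2) and Cauchy–Schwarz, every event $A$ determined by the path up to time $2$ satisfies

$$P(A)\ge c\,P^\circ(A)^2. \tag{16}$$

Let $f_x$ be the periodic function with $f_x(x+u)=u(1-u)$ for $u\in[0,1]$. The Itô–Tanaka formula gives

$$L_t(x)=t+f_x(X_t)-f_x(X_0)-\int_0^tf_x'(X)\,dX. \tag{17}$$

**Part (a).** A Brownian motion has $L_1(0)>1$ with probability bounded below, from any starting point. By (16), the same holds under $P$. The Markov property gives the exponential bound, and hence the moments of $\tau_1$. Those of $w_1=\int_0^{\tau_1}b(Z)\,dt+W_{\tau_1}$ follow from the Burkholder–Davis–Gundy inequality. The same argument bounds all moments of $\log\Lambda_{\tau_1}$ and, by (17), of $\ell_1(x)$, uniformly in $x$.

**The hidden state given the angle.** Let $\Phi_x$ be the flow of $\nabla\xi$. The map $(x,y)\mapsto\Phi_x(y)$ is a covering of $\mathcal M$ by $\mathbb R\times\mathcal Y$. The field $\partial_x=\nabla\xi$ has unit length and is orthogonal to the level sets. In these coordinates the generator under $P^\circ$ is therefore

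$$\tfrac12\partial_x^2+\mathcal A_x,$$

where $\mathcal A_x$ is an elliptic operator on $\mathcal Y$. There are no mixed derivatives. So, conditionally on the whole path of $X$, the second coordinate is a diffusion on $\mathcal Y$ with generator $\mathcal A_{X_t}$.

While $|X_t|\le2$, its forward equation is uniformly parabolic and can be written in divergence form with bounded coefficients. We apply the local boundedness and Harnack estimates of Aronson and Serrin (1967) in a finite atlas of the compact connected manifold $\mathcal Y$; see also Aronson (1968). They show that the transition density over a time $t$, relative to $\nu$, is at most $C(1+t^{-m/2})$, where $m=\dim\mathcal Y$. They also show that it is at least $c$ if $t\ge1$.

Given $X$, shift the covering coordinate by the integer $X_{\tau_1}$. Let $t_*\le\tau_1$ be the length of the longest interval ending at $\tau_1$ on which $|X-X_{\tau_1}|\le2$. We conclude that, under $P_y^\circ$, the conditional density $r_*$ of $Y_1$ given $X$ satisfies

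$$r_*\le C(1+t_*^{-m/2}),\qquad r_*\ge c\ \text{ if }t_*\ge1. \tag{18}$$

It depends only on the path up to $\tau_1$. For $\mathcal M=\mathbb T$ the set $\mathcal Y$ is a point and (18) is trivial.

**Part (b).** For Brownian motion and $i\in\{0,1\}$, the event $\{N_+=i,\ N_-=0,\ 1\le\tau_1\le2\}$ has positive probability. On it, $w_1=i$ and $t_*=\tau_1$. Now (18) and (16) give the stated lower bound. As in Section 4, any two transition laws of $(Y_n)$ then have a common part of mass at least $c/4$. So the transition kernel is a strict contraction in total variation, which gives the remaining claims.

**Part (c).** By (17), $P_y(\tau_1\le t)\le E_yL_t(0)\le C\sqrt t$ for $t\le1$. If $t_*<t$ and $t<\tau_1\le1/t$, then $X$ moves by $2$ within a window of length $t$ in $[0,1/t]$. This has probability at most $Ct^{-2}e^{-c/t}$. With (a), we obtain $P_y(t_*<t)\le C\sqrt t$. By (18), the positive part of $\log r_*$ has bounded moments under $P_y$.

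We use the following observation. Suppose that $dP'=f\,dQ'$ for probability measures $P'$ and $Q'$, and that $\bar f$ is a conditional expectation of $f$ under $Q'$. Then $E_{P'}[\bar f/f]\le1$. So $\log\bar f-\log f$ has an exponential upper tail under $P'$.

The law of $(X^{\tau_1},Y_1)$ under $P_y$ has density

$$r_*\,E^\circ[\Lambda_{\tau_1}\mid X^{\tau_1},Y_1]$$

relative to the product of stopped Wiener measure and $\nu$. The density $k_y$ is a further conditional expectation of this. Applying the observation twice bounds the moments of the positive part of $\log k_y$. The negative part is controlled by $E_y[1/k_y]\le1$.

**Part (d).** By the ergodic theorem for $Z$, $X_t/t\to\bar b$, and $L_t/t\to\rho$ weakly. Comparing with the law of large numbers for the blocks gives $E_\gamma w_1=\bar b\,E_\gamma\tau_1$, and $E_\gamma\ell_1=\rho\,E_\gamma\tau_1$ almost everywhere. The function $E_\gamma\ell_1$ is continuous, by the uniform moment bound for $\ell_1(x)$. Since $\ell_1(0)=1$, we get $E_\gamma\tau_1=1/\rho(0)$. ∎

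## 7 Discussion

For an angle of the type described in Section 2, the likelihood of the scalar model has almost no sensitivity to memory. Guarantees that hold with probability tending to one need no new proof. For the same reason, the posterior and the marginal likelihood cannot by themselves reveal hidden variables consistently. A consistent model check has to use the order in which the path visits its states, as the squared increments in the Example do.

Theorem 1 depends on the dimension of the observed process, and its analogue fails when $d\ge4$ angles are observed. The quadratic part of the log-likelihood determines the occupation measure. In these dimensions the path has no double points (Dvoretzky, Erdős and Kakutani, 1950). The support of the occupation measure is then an arc from the known starting point, and the measure gives its time parametrisation. So the likelihood determines the path, and the Example, extended by independent Brownian coordinates, gives complete separation. We do not know what happens for $d=2$ or $d=3$.

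We have not identified the limit of the likelihood ratio between the two laws of $S_T$. It would show exactly which limit distributions survive the hidden variables. Our constants are uniform over bounded force fields, but they are not explicit, and they will be poor when the hidden variables are metastable. Discrete observations and inertial dynamics, where $X$ has no Brownian component, are not covered.
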